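# A short proof of a subgradient formula for value functions in parametric dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Kien, Liou, Wong and Yao on Fréchet subgradients of the value function of a finite-horizon control problem with linear dynamics, whose costs are differentiable along an optimal solution. Once the states are eliminated, the proof consists of the classical envelope inequalities and one telescoping sum. The surjectivity and normal regularity hypotheses of the original theorem are not needed. If the solution map has an upper Lipschitzian selection through the given solution, the same argument shows that the value function is Fréchet differentiable at the reference parameter.

**Key words:** Dynamic programming, value functions, Fréchet subgradients, adjoint equation, envelope theorem.

## 1 Introduction

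Fix a horizon $N\ge1$ and Euclidean spaces $X_k$, $U_k$, $W_k$ of states, controls and parameters. Write
$$X=X_0\times\dots\times X_N,\qquad U=U_0\times\dots\times U_{N-1},\qquad W=W_0\times\dots\times W_{N-1}.$$
Given $w\in W$, we consider the minimization over $(x,u)\in X\times U$ of
$$f(x,u,w)=\sum_{k=0}^{N-1}h_k(x_k,u_k,w_k)+h_N(x_N)\tag{1}$$
subject to the dynamics
$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k,\qquad k=0,\dots,N-1,\tag{2}$$
and the constraints
$$x_0\in C,\qquad u\in\Omega:=\Omega_0\times\dots\times\Omega_{N-1}.\tag{3}$$
The maps $A_k,B_k,T_k$ are linear, and $C\subset X_0$ and $\Omega_k\subset U_k$ are arbitrary nonempty sets. The costs may take infinite values, with the convention $\infty-\infty=\infty$. Let $V(w)$ be the optimal value of (1)–(3) and $S(w)$ its set of solutions.

For convex data, subgradients of value functions of this kind were studied by Seeger [11]. For general parametric programs, Penot [10] gave conditions for differentiability of the value function, and Mordukhovich, Nam and Yen [9] obtained estimates of its Fréchet subdifferential, as well as exact formulas based on upper Lipschitzian selections. Building on [9], Kien, Liou, Wong and Yao [6, Theorem 1.1] described the Fréchet subgradients of $V$ by an adjoint system. In their theorem $C=X_0$, each $T_k$ is surjective, and each $\Omega_k$ is normally regular at the optimal control, meaning that its Fréchet and limiting normal cones agree there. This line of work was continued by Chieu and Yao [4], Toan and Yao [12], and An and Toan [1]. We rely on [1] for its account of [4] and [12], and take from it the initial constraint $x_0\in C$.

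The proof in [6] treats (2) as a constraint that moves with $w$, and so requires the normal cone to an intersection of two sets. It uses a separation argument, a qualification condition, the intersection rule for limiting normals [8, Theorem 3.4], and the smooth variational description of subgradients [8, Theorem 1.88]. Surjectivity and normal regularity enter through this normal cone computation. The treatment of convex problems in [1] also passes through an intersection rule and a qualification condition.

Our purpose is to show that this computation can be avoided altogether. Equation (2) determines the path from $(x_0,u,w)$, and the remaining constraint (3) does not involve $w$. The theorem then follows from the definition of a derivative and the chain rule for a linear change of variables.

Both devices in the proof are classical. Eliminating the states and computing the resulting gradient by an adjoint recursion is standard in discrete optimal control [2, Section 1.9]; see [3] for the history of adjoint formulas for value functions and a recent nonsmooth version. Comparing optimal values by freezing a minimizer is the envelope argument, as in Danskin [5] and Milgrom and Segal [7]. Our contribution is the observation that they give the whole theorem of [6], under fewer hypotheses.

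We need three definitions. Let $\varphi$ be an extended-real-valued function that is finite at $\bar w$. A vector $w^*$ belongs to the *Fréchet subdifferential* $\widehat\partial\varphi(\bar w)$ if, for every $\varepsilon>0$,
$$\varphi(w)-\varphi(\bar w)\ge\langle w^*,w-\bar w\rangle-\varepsilon\|w-\bar w\|\quad\text{for all $w$ near $\bar w$.}$$
A vector $y^*$ belongs to the *Fréchet normal cone* $\widehat N(\bar y;D)$ to a set $D$ at $\bar y\in D$ if, for every $\varepsilon>0$,
$$\langle y^*,y-\bar y\rangle\le\varepsilon\|y-\bar y\|\quad\text{for all $y\in D$ near $\bar y$.}$$
A set-valued map $M$ has an *upper Lipschitzian selection* at $(\bar w,\bar y)$ if there are a constant $\ell$ and points $y(w)\in M(w)$ with $\|y(w)-\bar y\|\le\ell\|w-\bar w\|$ for all $w$ near $\bar w$.

Differentiability of a function at a point includes its finiteness near that point. Below, $\nabla_xh_k,\nabla_uh_k,\nabla_wh_k$ are the partial gradients of $h_k$ at $(\bar x_k,\bar u_k,\bar w_k)$, and $\nabla h_N=\nabla h_N(\bar x_N)$. A star on a linear map denotes its adjoint.

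**Theorem 1.1** *Suppose that $V(\bar w)$ is finite and $(\bar x,\bar u)\in S(\bar w)$. Suppose also that $h_k$ is Fréchet differentiable at $(\bar x_k,\bar u_k,\bar w_k)$ for $0\le k<N$, and that $h_N$ is Fréchet differentiable at $\bar x_N$.*

*(a) If $w^*\in\widehat\partial V(\bar w)$, then there are $x_0^*\in\widehat N(\bar x_0;C)$, $u^*\in\widehat N(\bar u;\Omega)$ and $z^*\in X_1\times\dots\times X_N$ satisfying*
$$
\begin{cases}
\nabla h_N=z_N^*,\\
\nabla_xh_k=z_k^*-A_k^*z_{k+1}^*, & 1\le k<N,\\
\nabla_xh_0=-x_0^*-A_0^*z_1^*,\\
\nabla_uh_k=-u_k^*-B_k^*z_{k+1}^*, & 0\le k<N,\\
\nabla_wh_k=w_k^*-T_k^*z_{k+1}^*, & 0\le k<N.
\end{cases}\tag{4}
$$

*(b) If $S$ has an upper Lipschitzian selection at $(\bar w,\bar x,\bar u)$, then $V$ is Fréchet differentiable at $\bar w$, and the converse of (a) holds: every $w^*$ for which such $x_0^*,u^*,z^*$ exist belongs to $\widehat\partial V(\bar w)$.*

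Since $\widehat N(\bar x_0;X_0)=\{0\}$ and $\widehat N(\bar x_0;\{\bar x_0\})=X_0$, two special cases follow at once.

**Corollary 1.1** *Under the hypotheses of Theorem 1.1, if $C=X_0$, then (a) and (b) hold with $x_0^*=0$. If $C=\{\bar x_0\}$, they hold with the third line of (4) deleted.*

The first case is [6, Theorem 1.1], without surjectivity or normal regularity. Indeed, that theorem concerns the value function defined by formula (9) of [6], in which $x_0$ is free; see also Remark 3.1.

Section 2 proves the envelope result that we need, and Section 3 applies it to (1)–(3).

## 2 A result on value functions with a fixed constraint set

Let $D$ be a subset of a Euclidean space $Y$, and let $J$ be an extended-real-valued function on $Y\times W$. Set
$$\mu(w)=\inf_{y\in D}J(y,w),\qquad M(w)=\{y\in D\mid J(y,w)=\mu(w)\}.$$
The following statement is a form of the classical envelope theorem.

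**Theorem 2.1** *Let $\bar y\in M(\bar w)$, and let $J$ be Fréchet differentiable at $(\bar y,\bar w)$ with gradient $(a,b)\in Y\times W$. Then*
$$-a\in\widehat N(\bar y;D)\qquad\text{and}\qquad\widehat\partial\mu(\bar w)\subset\{b\}.$$
*If $M$ has an upper Lipschitzian selection at $(\bar w,\bar y)$, then $\mu$ is Fréchet differentiable at $\bar w$ with gradient $b$.*

**Proof.** With $\Delta y=y-\bar y$ and $\Delta w=w-\bar w$, the hypotheses give
$$J(y,w)=\mu(\bar w)+\langle a,\Delta y\rangle+\langle b,\Delta w\rangle+o(\|\Delta y\|+\|\Delta w\|).\tag{5}$$
For $y\in D$ we have $J(y,\bar w)\ge\mu(\bar w)$, so $\langle-a,\Delta y\rangle\le o(\|\Delta y\|)$. Thus $-a\in\widehat N(\bar y;D)$.

Since $\bar y$ is feasible for every $w$,
$$\mu(w)-\mu(\bar w)\le J(\bar y,w)-J(\bar y,\bar w)=\langle b,\Delta w\rangle+o(\|\Delta w\|).\tag{6}$$
Any $w^*\in\widehat\partial\mu(\bar w)$ therefore satisfies $\langle w^*-b,\Delta w\rangle\le o(\|\Delta w\|)$. Taking $\Delta w=td$ and letting $t\downarrow0$ gives $\langle w^*-b,d\rangle\le0$ for every $d\in W$, so $w^*=b$.

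Finally, let $y(w)$ be an upper Lipschitzian selection. Since $y(w)$ is optimal for $w$ and feasible for $\bar w$,
$$\mu(w)-\mu(\bar w)\ge J(y(w),w)-J(y(w),\bar w)=\langle b,\Delta w\rangle+o(\|\Delta w\|).\tag{7}$$
The equality follows by applying (5) twice: the terms containing $a$ cancel, and both remainders are $o(\|\Delta w\|)$ because $\|y(w)-\bar y\|\le\ell\|\Delta w\|$. Together, (6) and (7) show that $\nabla\mu(\bar w)=b$. $\square$

**Example 2.1** A selection that is merely continuous does not suffice for the last assertion. Take $D=Y=W=\mathbb R$ and $J(y,w)=-\min\{y^2,|w|\}$. Since $|J(y,w)|\le y^2$, the function $J$ is differentiable at $(0,0)$. The map $y(w)=\sqrt{|w|}$ is a continuous selection of $M$ with $y(0)=0$. Nevertheless $\mu(w)=-|w|$, so $\widehat\partial\mu(0)=\emptyset$.

## 3 Proof of Theorem 1.1

Put $y=(x_0,u)$, $\bar y=(\bar x_0,\bar u)$ and $D=C\times\Omega$. For each $(y,w)$, equation (2) has a unique solution $x=x(y,w)$, which is linear in $(y,w)$. Define
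$$J(y,w)=f(x(y,w),u,w).$$
In the notation of Section 2, we have $V=\mu$, and the projection $(x,u)\mapsto(x_0,u)$ maps $S(w)$ onto $M(w)$. In particular $\bar y\in M(\bar w)$, and an upper Lipschitzian selection of $S$ at $(\bar w,\bar x,\bar u)$ projects to one of $M$ at $(\bar w,\bar y)$. By the chain rule, $J$ is Fréchet differentiable at $(\bar y,\bar w)$.

*Step 1 (Solution of the adjoint system).* Leave aside the normal cone conditions for the moment. The first two lines of (4) determine $z_N^*,\dots,z_1^*$ in turn, and the other three then determine $x_0^*$, $u^*$ and $w^*$. Hence (4) has exactly one solution. Denote it by $(z^*,x_0^*,u^*,b)$, where $b$ is the value of $w^*$. Put $z_0^*=-x_0^*$, so that the second line of (4) holds for $k=0$ as well.

*Step 2 (The gradient of $J$).* Take any direction $(y,w)=(x_0,u,w)$ and let $x=x(y,w)$. By (4) and (2), for $0\le k<N$,
$$
\begin{aligned}
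&\langle\nabla_xh_k,x_k\rangle+\langle\nabla_uh_k,u_k\rangle+\langle\nabla_wh_k,w_k\rangle\\
&\qquad=\langle z_k^*,x_k\rangle-\langle z_{k+1}^*,x_{k+1}\rangle-\langle u_k^*,u_k\rangle+\langle b_k,w_k\rangle .
\end{aligned}
$$
Sum over $k$ and add the identity $\langle\nabla h_N,x_N\rangle=\langle z_N^*,x_N\rangle$. By the chain rule, the left side becomes $\langle\nabla J(\bar y,\bar w),(y,w)\rangle$. The right side telescopes to $-\langle x_0^*,x_0\rangle-\langle u^*,u\rangle+\langle b,w\rangle$. Therefore
$$\nabla_yJ(\bar y,\bar w)=-(x_0^*,u^*),\qquad\nabla_wJ(\bar y,\bar w)=b.$$

*Step 3 (Conclusion).* Theorem 2.1 gives $(x_0^*,u^*)\in\widehat N(\bar y;C\times\Omega)$. Varying one factor at a time, we get $x_0^*\in\widehat N(\bar x_0;C)$ and $u^*\in\widehat N(\bar u;\Omega)$. In view of Step 1, multipliers as in (a) exist for a vector $w^*$ if and only if $w^*=b$.

Theorem 2.1 also gives $\widehat\partial V(\bar w)\subset\{b\}$, which proves (a). Under the selection hypothesis it shows that $V$ is differentiable at $\bar w$ with gradient $b$. Then $b\in\widehat\partial V(\bar w)$, which proves (b). $\square$

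**Remark 3.1** If the initial state is prescribed, one cannot require $x_0^*=0$, even under surjectivity and normal regularity. Let $N=1$, let $\Omega_0$ and all the stage spaces be $\mathbb R$, and take $C=\{0\}$, $x_1=x_0+u_0+w_0$, $h_0=x_0$ and $h_1=0$. Then $V\equiv0$, while (4) forces $z_1^*=0$ and $x_0^*=-1$. Thus [6, Theorem 1.1] must be read with $x_0$ free, and the second case of Corollary 1.1 is its counterpart for a prescribed initial state.

We close with a problem in which both of the removed hypotheses fail.

**Example 3.1** Let $N=1$, $C=X_0=X_1=U_0=\mathbb R^2$, $W=\mathbb R$ and $e=(1,1)$. Take
$$\Omega=\{(s,t)\mid s\ge0,\ t\ge0,\ st=0\},\qquad x_1=x_0+u+(w,0),$$
$$h_0=\tfrac12\|x_0\|^2+\langle e,u\rangle,\qquad h_1=\tfrac12\|x_1\|^2 .$$
The map $T_0w=(w,0)$ is not surjective. The set $\Omega$ is not normally regular at the origin, because $(0,1)$ is a Fréchet normal at every point $(s,0)$ with $s>0$, whereas $\widehat N(0;\Omega)=(-\infty,0]^2$.

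Minimizing over $x_0$ leaves the cost $\frac14\|u+(w,0)\|^2+\langle e,u\rangle$. For $w>0$ the unique solution is therefore $u=0$, $x_0=(-w/2,0)$, $x_1=(w/2,0)$, which is Lipschitzian in $w$. At $\bar w=2$, system (4) gives
$$z_1^*=(1,0),\qquad x_0^*=0,\qquad u^*=(-2,-1)\in\widehat N(0;\Omega),\qquad w^*=1.$$
Theorem 1.1 yields $V'(2)=1$, in agreement with the explicit value $V(w)=w^2/4$ for $w>0$.
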